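# The Statistical Price of Robust and Fair Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment regime is fair across groups if its decision for a group depends only on that group's outcome distributions. It is robust within groups if a small fraction of the group cannot dictate that decision. The median optimal regime has both properties, but existing guarantees for it require conditions that the mean optimal regime does not. We show that no other robust value avoids this cost. For every robust ranking of outcome distributions and every $r$, there are two populations that call for opposite treatments in every group, yet give the same joint distribution to $r$ subjects from one group. In a randomized trial with $n$ subjects, $k$ groups and a policy class of VC dimension $v$, every monotone robust ranking has minimax regret at least of order $\sqrt{k/\{n\log(ek/v)\}}$ once $n\ge k\log(ek/v)$, in place of the classical $\sqrt{v/n}$. We determine the best possible rate for all $n,k,v$, and show that the median attains it through a new rank statistic. With continuous covariates, no finite amount of smoothness in the covariates restores the root-$n$ rate. The obstacle is transitivity: the Mann–Whitney regime is robust and fair but does not rank distributions, and it escapes these bounds.

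## 1 Introduction

A basic result in policy learning is that simple regimes are easy to learn. If the goal is to maximize the mean outcome, a randomized trial with $n$ subjects gives regret of order $\sqrt{v/n}$ over any policy class of VC dimension $v$, however heterogeneous the population (Kitagawa and Tetenov, 2018; see also Athey and Wager, 2021). Many small groups, none informative alone, can be pooled into an accurate decision.

The mean, however, can be driven by a few extreme responses. Marginal quantiles (Wang et al., 2018) avoid this, but Leqi and Kennedy (2021) showed that they let one group's outcomes determine another group's treatment. Those authors asked for two properties at once:

- *Across-group fairness:* the decision for a group is a function of that group's outcome distributions alone.
- *Within-group robustness:* a small fraction of a group cannot dictate that decision.

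They obtained both by comparing conditional medians, and estimated the resulting value efficiently under conditions on the outcome density and on nuisance convergence rates. Later work treats more general conditional functionals (Kallus and Oprescu, 2023; Escanciano and Gazzei, 2026; Fang et al., 2026). This literature gives sufficient conditions. It leaves open whether some better choice of robust value, such as a trimmed mean, a Huber functional or one designed for the purpose, can be learned as easily as the mean.

We prove that none can. Our main contributions are as follows. In Section 4 we show that every robust value agrees with a quantile on some infinite set of outcomes. As a result, clusters of a fixed size never suffice to determine which treatment it prefers. This needs no continuity, monotonicity or equivariance. In Section 5 we give a minimax lower bound for every monotone robust value. In Section 6 we match it with the median, and show that giving up transitivity restores pooling. Section 7 treats continuous covariates. The table summarizes the results for $k$ groups, with $\ell=\log(ek/v)$.

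| Fair criterion | Robust | Transitive | Regret for $n\ge k\ell$ | $n$ needed for vanishing regret ($v$ fixed) |
|---|---|---|---|---|
| Mean | no | yes | $\lesssim\sqrt{v/n}$ | $n\to\infty$ |
| Mann–Whitney | yes | no | $\lesssim\sqrt{v/n}$ | $n\gg\sqrt k$ |
| Any monotone robust value | yes | yes | $\gtrsim\sqrt{k/(n\ell)}$ | at least $k^{1-o(1)}$ |
| Median | yes | yes | $\asymp\sqrt{k/(n\ell)}$ | $k^{1-o(1)}$ |

The closest negative results concern quantiles specifically. Rosen (2012) studies the failure of point identification under quantile restrictions in short panels. Guggenberger et al. (2026) show that minimax regret for a quantile is degenerate, because quantiles are discontinuous in the distribution. Our loss removes that difficulty: under it, a single group is always learnable at the root-$n$ rate. Transitivity of two-sample procedures has been studied as a question of logical coherence (Fey and Clarke, 2012; Lumley and Gillen, 2016). We are not aware of earlier work on its cost in sample size, or of a lower bound covering all robust values.

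**Remark 1.** Our structural step combines Ramsey's theorem with the positional dictatorship argument of social choice theory (Arrow, 1951; Gevers, 1979; Roberts, 1980). It is closely related to canonical ordering theorems (Nešetřil et al., 1985; Fishburn and Graham, 1993). Axiomatizations of quantiles such as Chambers (2009) assume invariance under all increasing transformations, which we do not. The statistical arguments use moment matching and polynomial approximation, following Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016).

## 2 Preliminaries

We observe $n$ independent copies of $(X,A,Y)$, consisting of covariates, a binary treatment and an outcome. Outcomes lie in a known interval $\mathcal Y=[\underline y,\overline y]$. Let $P_{a,x}$ be the law of the potential outcome $Y^a$ given $X=x$, and write $P_x=(P_{0,x},P_{1,x})$.

**Assumption 1.** $Y=Y^A$, and $A$ is Bernoulli$(1/2)$ and independent of $(X,Y^0,Y^1)$.

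Our lower bounds therefore also hold in any observational model that contains this trial. In a *$k$-group population*, $X$ is uniform on $\{1,\dots,k\}$ and the pairs $P_x$ are unrestricted.

**Additional Notation.** We write $F_P$ for a distribution function, $\mathrm{TV}$ for total variation distance, and $\le_{\rm st}$ for stochastic order. For $z=(z_1<\dots<z_N)$, $\mathsf U(z)$ is the uniform law on the coordinates of $z$. For $1\le v\le k$ we put $\lambda=n/k$ and $\ell=\log(ek/v)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

## 3 Target Policies & Values

### 3.1 Robust & Fair Criteria

A *criterion* is a map $D(P_0,P_1)\in\{0,1\}$ defined on pairs of compactly supported laws on $\mathbb R$. Its regime is $d_D(x)=D(P_x)$, which is fair across groups by construction.

**Definition 1.** Let $0<\epsilon<1/2$. A criterion $D$ is

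- *$\epsilon$-robust* if for every $y$ there is $y'>y$ such that $D(P,Q)=1$ and $D(Q,P)=0$ whenever $P(-\infty,y]\ge1-\epsilon$ and $Q[y',\infty)\ge1-\epsilon$;
- *value-based* if $D(P_0,P_1)=\mathbb 1\{T(P_1)>T(P_0)\}$ for some map $T$ into a totally ordered set;
- *monotone* if it is nonincreasing in $P_0$ and nondecreasing in $P_1$ under $\le_{\rm st}$.

It is *robust* if it is $\epsilon$-robust for some $\epsilon$.

Robustness asks only that an arm be chosen when nearly all of it lies far enough above nearly all of the other arm. Being value-based is the same as the relation "$D(P,Q)=0$" being complete and transitive.

Suppose $T$ is real, monotone and shift equivariant, with $|T((1-\epsilon)\delta_0+\epsilon R)|\le B$ for every law $R$. Then its criterion has all three properties, with $y'=y+2B+1$. This covers quantiles, trimmed and winsorized means, Huber functionals with fixed scale, and the Hodges–Lehmann functional.

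We write $D_{\rm MEAN}$ and $D_{\rm MED}$ for the criteria based on the mean and on the median $\inf\{t:F(t)\ge1/2\}$. We also use the Mann–Whitney criterion
$$D_{\rm MW}=\mathbb 1\{W>0\},\qquad W(P_0,P_1)=\iint\operatorname{sign}(y'-y)\,dP_0(y)\,dP_1(y').$$
Regimes of this type are studied by Parnas et al. (2026). This criterion is monotone and $1/4$-robust. It is not value-based, since it cycles on the classical dice $\{2,4,9\}$, $\{1,6,8\}$, $\{3,5,7\}$.

### 3.2 A Common Measure of Regret

To compare criteria we need a loss that is defined for all of them in the same units. We charge a wrong decision by the fraction of the group whose outcomes would have to change to make it right.

**Definition 2.** For a pair $P=(P_0,P_1)$ on $\mathcal Y$, the *margin* is
$$M(P)=\inf\Big\{\max_a\mathrm{TV}(P_a,Q_a):\ Q\text{ a pair on }\mathcal Y,\ D(Q)\ne D(P)\Big\},$$
with $\inf\emptyset=1$. The *signed margin* is $S=(2D-1)M$. The *regret* of a policy $d$ is
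$$R(d)=\mathbb E\big[M(P_X)\,\mathbb 1\{d(X)\ne d_D(X)\}\big]=\mathbb E\big[S(P_X)\{d_D(X)-d(X)\}\big].$$

**Proposition 1.**

1. If $D$ is monotone, then $|S(P)-S(Q)|\le2\max_a\|F_{P_a}-F_{Q_a}\|_\infty$.
2. For $D_{\rm MEAN}$, with arm means $\mu_0,\mu_1$, we have $M\le|\mu_1-\mu_0|/(\overline y-\underline y)\le2M$.
3. For $D_{\rm MW}$, we have $|W|/4\le M\le4|W|$.
4. For $D_{\rm MED}$, we have $S=\sup_t\min\{F_{P_0}(t),1-F_{P_1}(t)\}-1/2$.

For the mean, $R$ is thus the usual regret divided by the outcome range, up to a factor of two. For the median, part 4 shows that $R$ is comparable to the loss in average conditional median whenever the outcome densities are bounded above and away from zero between the two medians.

We study the minimax regret
$$\mathfrak R_D(n,k,v)=\sup_{\mathcal Y}\ \sup_{\Pi:\,\mathrm{VC}(\Pi)\le v}\ \inf_{\widehat d}\ \sup\ \mathbb E\,R(\widehat d).$$
The last supremum is over $k$-group populations on $\mathcal Y$ with $d_D\in\Pi$. The learner $\widehat d$ may be randomized and need not belong to $\Pi$. If $D$ is invariant under changes of location and scale, one can fix $\mathcal Y=[0,1]$.

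## 4 Policy Comparisons

### 4.1 Every Robust Value Contains a Quantile

**Lemma 1.** Let $D$ be $\epsilon$-robust and based on a value $T$. For every $N\ge2$ there are an infinite increasing sequence $\Lambda\subset\mathbb R$ and an integer $j$ with $\epsilon N<j<(1-\epsilon)N+1$ such that, for all increasing $N$-tuples $z,z'$ from $\Lambda$,
$$z_j<z'_j\quad\Longrightarrow\quad T(\mathsf U(z))<T(\mathsf U(z')).$$

However smooth $T$ may be, one interior order statistic decides its comparisons on $\Lambda$. For a trimmed mean, for example, $\Lambda$ can be any sufficiently fast growing sequence, and the largest retained observation decides. All proofs are in Appendix A.

### 4.2 What Small Clusters Reveal

The *$r$-view* of a population is the joint law of $(A_i,Y_i)_{i\le r}$ for $r$ independent subjects from one randomly chosen group, whose label is not recorded. It is everything that can be learned from infinitely many clusters of size $r$.

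**Theorem 1.**

1. If $D$ is robust, there are two finite populations with the same $1$-view such that $d_D\equiv1$ in the first and $d_D\equiv0$ in the second.
2. If $D$ is robust and based on a value $T$, then for **every** $r$ there are two finite populations with the same $r$-view such that $T(P_{1,x})>T(P_{0,x})$ in every group of the first and $T(P_{1,x})<T(P_{0,x})$ in every group of the second.

By contrast, the $2$-view determines $\mathbb E\,W(P_X)$. It therefore determines the Mann–Whitney decision whenever all groups agree.

Theorem 1 already has a consequence for regret measured in the units of $T$.

**Corollary 1.** Let $D$ be robust and based on a real value $T$, and let $\gamma>0$. There are a finite family of pairs of laws and a constant $c_{T,\gamma}>0$ with the following property. For all large $k$ and all $n\le k^{1-\gamma}$, every learner has
$$\mathbb E\big[T(P_{d_D(X),X})-T(P_{\widehat d(X),X})\big]\ge c_{T,\gamma}$$
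in some $k$-group population built from that family in which $d_D$ is constant.

### 4.3 Simple Illustration

Consider four types of group. In each arm, the seven listed outcomes are equally likely, and the median is in bold.

| Type $i$ | Control | Treated | Share in Population I | Share in Population II |
|---|---|---|---|---|
| 0 | 0 0 0 **1** 4 5 8 | 0 0 0 **2** 3 6 7 | 1/4 | 0 |
| 1 | 0 0 1 **4** 5 8 9 | 0 0 2 **3** 6 7 9 | 0 | 3/4 |
| 2 | 0 1 4 **5** 8 9 9 | 0 2 3 **6** 7 9 9 | 3/4 | 0 |
| 3 | 1 4 5 **8** 9 9 9 | 2 3 6 **7** 9 9 9 | 0 | 1/4 |

The median regime treats everyone in Population I and no one in Population II. The outcome laws are affine in $i$, and both populations have $\mathbb E\,i=3/2$ and $\mathbb E\,i^2=3$. Their $2$-views are therefore equal. Lemma 1 lets us reproduce this alternation for any robust value.

## 5 Minimax Lower Bound

For monotone criteria, the alternation can be arranged with a guaranteed margin.

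**Lemma 2.** Let $D$ be monotone, value-based and $\epsilon$-robust. Let $L\ge1$ be an integer and $0<\Delta\le\epsilon/(4L)$. There are an interval $\mathcal Y$ and pairs
$$P_a^\theta=P_a^0+\theta(\delta_{\overline y}-\delta_{\underline y}),\qquad a\in\{0,1\},\quad|\theta|\le\epsilon/2,$$
with two properties. At each endpoint of $\mathcal Y$, the laws $P^0_0$ and $P^0_1$ have the same mass, which is at least $\epsilon/2$. At the points $\theta_i=(i-L/2)\Delta$, $i=0,\dots,L$, we have $(-1)^iS(P^{\theta_i})\ge\Delta/4$.

Define
$$\rho(n,k,v)=\begin{cases}\sqrt{\dfrac{k}{n\ell}},&n\ge k\ell,\\[3mm]\min\Big\{1,\dfrac{\log(ek\ell/n)}{\ell}\Big\},&n<k\ell.\end{cases}$$

**Theorem 2.** Let $D$ be monotone, value-based and $\epsilon$-robust. For all $n\ge1$ and $1\le v\le k$,
$$c\,\epsilon\,\rho(n,k,v)\ \le\ \mathfrak R_D(n,k,v)\ \le\ C\sqrt{k/n}.$$
The upper bound holds for every monotone $D$, and is attained by analyzing each group separately.

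The case $v=1$ shows the strength of the bound. Suppose we are told that the same treatment is best in all $k$ groups. To reach a small regret $\eta$, we still need on the order of $1/(\eta^2\log k)$ subjects *per group*. Without that information, order $1/\eta^2$ per group is enough. For the mean, order $1/\eta^2$ subjects suffice in total.

**Remark 2.** The class $\Pi$ in the lower bound consists of all policies that depend on a coarser covariate $V$ taking $v$ values. Leqi and Kennedy (2021) raised such $V$-specific regimes as an open direction. Theorem 2 shows that restricting to $V$ saves at most a logarithmic factor, even if the optimal regime truly depends only on $V$.

## 6 Estimation & Policy Learning

### 6.1 Construction of the Estimator for the Median

We estimate each group's signed margin by a linear rank statistic. It is a version of the median test statistic of Brown and Mood (1951), with scores changed to reduce bias at the expense of variance. The extra variance averages out over groups.

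Fix odd integers $b,r\ge1$ and let $m=4br$. Let $\mathsf T_b$ be the Chebyshev polynomial of degree $b$, and let $J$ be the probability density on $[-1,1]$ proportional to the polynomial $\{\mathsf T_b(z)/z\}^4$. Define coefficients $a_s$ by
$$\int_{2w-1}^1J(z)\,dz=\sum_{s=0}^{4b-3}a_sw^s.$$
Place $i$ ones uniformly at random among $m-1$ positions. Let $\phi_s(i)$ be the probability that each of the first $s$ blocks of $r$ positions has a majority of ones. The scores are $\phi(i)=\sum_sa_s\phi_s(i)$ for $0\le i\le m-1$.

**Step 1 (Subsampling).** Draw $n'\sim\mathrm{Poisson}(n/2)$ and keep the first $n'$ subjects. If $n'>n$, return any policy. Put $\pi=\mathbb P\{\mathrm{Poisson}(\lambda/2)\ge m\}$.

**Step 2 (Group scores).** In each group $x$ with at least $m$ subjects, order the first $m$ by outcome. Within ties, put treated subjects first and break remaining ties at random. Let $K_i$ be the number of these subjects preceding subject $i$, and set
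$$\widehat S_x=\frac2m\sum_{i=1}^m(1-A_i)\,\phi(K_i)-\frac12,\qquad Z_x=\widehat S_x/\pi.$$
In all other groups set $Z_x=0$.

**Step 3 (Policy selection).** Return a maximizer $\widehat d$ of $\sum_xd(x)Z_x$ over $d\in\Pi$.

**Theorem 3.** Let $D=D_{\rm MED}$. There is a choice of $b,r$, depending only on $(n,k,v)$, such that for every $k$-group population and every $\Pi$ with $\mathrm{VC}(\Pi)\le v$,
$$\mathbb E\,R(\widehat d)-\min_{d\in\Pi}R(d)\le C\rho(n,k,v).$$

The theorem does not require $d_D\in\Pi$, and the outcomes need not have a density. Together with Theorem 2, it identifies the best possible rate.

**Corollary 2.** Fix $0<\epsilon<1/2$. Up to constants depending only on $\epsilon$, for all $n,k,v$,
$$\inf_D\mathfrak R_D(n,k,v)\ \asymp\ \mathfrak R_{D_{\rm MED}}(n,k,v)\ \asymp\ \rho(n,k,v),$$
where the infimum is over all monotone, value-based, $\epsilon$-robust criteria.

In this minimax sense, no monotone robust value is easier to learn than the median.

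### 6.2 Giving Up Transitivity

**Theorem 4.** We have
$$\mathfrak R_{D_{\rm MEAN}}(n,k,v)\le C\sqrt{v/n},\qquad\mathfrak R_{D_{\rm MW}}(n,k,v)\le C\Big(\sqrt{v/n}+\frac{\sqrt{vk}}n\Big).$$
Conversely, every $\epsilon$-robust criterion has $\mathfrak R_D(n,k,v)\ge\epsilon/8$ when $n^2\le vk/2$.

The bound for the mean is classical and is included for comparison. The Mann–Whitney regime matches it once there is one subject per group on average. Its regret vanishes when $n\gg\sqrt{vk}$, and no robust criterion has a smaller threshold.

## 7 Continuous Covariates

Now let $X$ have an arbitrary law on $[0,1]^p$.

**Assumption 2.** For each $a$ and each Borel set $B$, the function $x\mapsto P_{a,x}(B)$ lies in the unit Hölder ball of order $\beta>0$. That is, its derivatives of order less than $\beta$ are bounded by one, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one.

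Define $\mathfrak R_D(n;\beta)$ like $\mathfrak R_D(n,k,v)$, but over populations that satisfy Assumption 2 and have $d_D(X)$ almost surely constant. The learner only has to choose between treating everyone and treating no one.

**Theorem 5.** Let $n\ge2$, and let constants depend on $(\beta,p)$. If $D$ is monotone, value-based and $\epsilon$-robust, then
$$\frac{c\,\epsilon}{\log n}\,n^{-\beta/(2\beta+p)}\le\mathfrak R_D(n;\beta)\le C\,n^{-\beta/(2\beta+p)}.$$
The upper bound holds even without any restriction on $d_D$. In contrast,
$$\mathfrak R_{D_{\rm MW}}(n;\beta)\le C\big(n^{-1/2}+n^{-2\beta/(2\beta+p)}\big).$$

For any monotone robust value, one binary choice is thus as hard, up to a logarithm, as learning an entire individualized regime. The Mann–Whitney choice can be made at the root-$n$ rate whenever $\beta\ge p/2$. We do not claim that this last condition is sharp.

## 8 Discussion

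Fairness, robustness, transitivity and efficient pooling cannot all be had. The mean gives up robustness, and the Mann–Whitney regime gives up transitivity. Marginal quantiles pool all groups but give up fairness. The conditional median gives up pooling, and Corollary 2 shows that it loses no more than it must.

Our bounds are worst-case over outcome distributions. For smooth functionals such as trimmed means, the least favorable outcomes lie on widely separated scales, and faster rates may hold when such distributions are excluded. The root-$n$ results of Leqi and Kennedy (2021) restrict the outcome density and do not conflict with ours. Theorem 5 shows that smoothness in the covariates cannot by itself replace such restrictions, whichever robust value is used.

Two gaps remain. For a particular value other than the median, the bounds of Theorem 2 differ by a factor $\sqrt\ell$ when $n\ge k\ell$. In Theorem 5 there is a logarithmic gap, and the lower bound uses a covariate density that is bounded above but vanishes on part of the cube.

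## A Proofs

The auxiliary Lemmas 3–5 are in Appendix B.

### A.1 Proofs in Section 3

**Proof of Proposition 1.** *Part 1.* For a law $P$ on $\mathcal Y$ and $|u|\le1$, let $P^{[u]}$ be the law on $\mathcal Y$ with distribution function $\min\{1,(F_P-u)_+\}$ on $[\underline y,\overline y)$. It moves mass at most $|u|$ to an endpoint, so $\mathrm{TV}(P,P^{[u]})\le|u|$.

For pairs $P,Q$, let $u=\max_a\|F_{P_a}-F_{Q_a}\|_\infty$. Then $P_a^{[-u]}\le_{\rm st}Q_a\le_{\rm st}P_a^{[u]}$. If $D(P)=1$ and $D(Q)=0$, monotonicity gives $D(P_0^{[u]},P_1^{[-u]})=0$, so $M(P)\le u$. The opposite case is symmetric. Since $u\le\max_a\mathrm{TV}(P_a,Q_a)$, it follows that $M(P)$ is also the distance, in the metric $u$, from $P$ to the pairs with the opposite decision. Hence $|M(P)-M(Q)|\le u$ if the decisions agree, and $M(P),M(Q)\le u$ if they differ.

*Parts 2 and 3.* Moving each arm by $s$ in total variation changes $\mu_1-\mu_0$ by at most $2s(\overline y-\underline y)$ and changes $W$ by at most $4s$. This gives the lower bounds on $M$.

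For the upper bounds suppose $D(P)=1$; the other case is symmetric. Put $Q_0=(1-s)P_0+s\delta_{\overline y}$ and $Q_1=(1-s)P_1+s\delta_{\underline y}$. The mean difference becomes $(1-s)(\mu_1-\mu_0)-s(\overline y-\underline y)$, which proves part 2. With $\kappa=P_1(Y<\overline y)+P_0(Y>\underline y)$, we have
$$W(Q)=(1-s)^2W(P)-s(1-s)\kappa-s^2,\qquad W(P)\ge1-2\kappa.$$
If $W(P)<1/4$, then $\kappa>1/4$ and $W(Q)\le W(P)-s/4$, so $M\le4W(P)$. Otherwise $M\le1\le4W(P)$.

*Part 4.* Call the right side $s(P)$. We have $D_{\rm MED}=1$ exactly when $F_{P_0}(t)\ge1/2>F_{P_1}(t)$ for some $t$. So $s>0$ implies $D_{\rm MED}=1$, and $s<0$ implies $D_{\rm MED}=0$. Since $s$ is $1$-Lipschitz, $M\ge|s|$. Also, $s(P_0^{[u]},P_1^{[-u]})$ equals $s(P)-u$ truncated to $[-1/2,1/2]$. Taking $u$ just above and just below $s(P)$ produces both decisions, so $M\le|s|$. ∎

### A.2 Proofs in Section 4

Fix a sequence $y_1<y_2<\cdots$ in which $y_{i+1}$ is the point $y'$ that Definition 1 supplies for $y=y_i$.

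**Proof of Lemma 1.** *Step 1: reduction to order patterns.* Color each $2N$-element subset of $\{y_i\}$ by the ranking, with ties, that $T\circ\mathsf U$ induces on its $N$-element subsets, where these are indexed by their positions. There are finitely many colors. By Ramsey's theorem (1930), there is an infinite subsequence $\Lambda$ all of whose $2N$-element subsets have the same color.

The union of two $N$-tuples from $\Lambda$ can be completed to $2N$ elements by adding larger elements of $\Lambda$. Their comparison therefore depends only on their joint order pattern, that is, on the signs of all differences $z_i-z'_l$.

Now compare any two points of the convex set $\mathcal C=\{z\in\mathbb R^N:z_1<\dots<z_N\}$ according to their joint order pattern. Any three points of $\mathcal C$ can be embedded together in $\Lambda$ with order preserved. So this defines a complete and transitive relation $\preceq$ on $\mathcal C$, with strict part $\prec$.

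*Step 2: one coordinate decides locally.* Call a product of disjoint open intervals $I_1<\dots<I_N$ a *box*. If $z,z'$ lie in a common box, their pattern is determined by the signs of the coordinates of $z'-z$. Hence there is a set $\mathcal K\subset\mathbb R^N$, with membership depending only on coordinate signs, such that in every box
$$z\prec z'\iff z'-z\in\mathcal K.$$
Apply transitivity to $z$, $z+tu$ and $z+tu+tu'$ for small $t>0$. This shows that $\mathcal K$ and its complement are both closed under addition, so both are convex cones.

The complement contains $0$. The set $\mathcal K$ is also nonempty. Indeed, every segment in $\mathcal C$ can be cut into finitely many steps, each inside a box. If $\mathcal K$ were empty, all points of $\mathcal C$ would be tied, contradicting robustness.

By the separating hyperplane theorem, there is $w\ne0$ with $w\cdot u\ge0$ on $\mathcal K$ and $w\cdot u\le0$ on its complement. Thus $w\cdot u>0$ implies $u\in\mathcal K$, and $w\cdot u<0$ implies $u\notin\mathcal K$. If $w$ had two nonzero coordinates, two vectors with the same coordinate signs would give opposite signs of $w\cdot u$, which is impossible. So $w$ is a multiple of a coordinate vector $e_j$.

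*Step 3: the coordinate decides globally and is interior.* Cutting segments into short steps shows that $w\cdot(z'-z)>0$ implies $z\prec z'$ throughout $\mathcal C$. Robustness gives $z\prec z'$ when all of $z'$ lies above all of $z$, so $w_j>0$.

Suppose $j\le\epsilon N$. Choose tuples in $\Lambda$ with the lowest $j$ coordinates of $z'$ below all of $z$ and the rest above all of $z$. Robustness gives $z\prec z'$ although $z'_j<z_j$, a contradiction. Suppose instead $N-j+1\le\epsilon N$. Placing the highest $N-j+1$ coordinates of $z$ above all of $z'$, and the rest below, gives the same contradiction. ∎

**Proof of Theorem 1.** *Part 1.* Choose an integer $G$ with $\kappa=1/(G+1)\le\epsilon/2$. For $i=1,\dots,G$, let
$$P_{0,i}=(1-\kappa)\delta_{y_i}+\kappa\delta_{y_{G+1}},\qquad P_{1,i}=(1-\kappa)\delta_{y_{i+1}}+\kappa\delta_{y_1}.\tag{1}$$
By robustness, every group has $D=1$ and $M\ge\epsilon/2$. Exchanging the arms gives a population with $D=0$ and $M\ge\epsilon/2$ in every group. In both populations, each arm averages to the uniform law on $\{y_1,\dots,y_{G+1}\}$.

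*Part 2.* Put $L=r+1$, take $N\ge(L+1)/\epsilon$, and apply Lemma 1. Choose points $u_{a,i}\in\Lambda$, for $a\in\{0,1\}$ and $0\le i\le L$, such that
$$\max_au_{a,i}<\min_au_{a,i+1},\qquad u_{0,i}<u_{1,i}\ \text{ for even }i,\qquad u_{1,i}<u_{0,i}\ \text{ for odd }i.\tag{2}$$
Choose them so that $\Lambda$ contains a set $B_-$ of $N$ points below them all and a set $B_+$ of $N$ points above them all.

Generate a random group of type $i$ as follows. Independently for each arm $a$, take

- a uniformly random subset of $B_-$ of size $j-1-i$,
- the $L+1$ points $u_{a,0},\dots,u_{a,L}$, and
- an independent uniformly random subset of $B_+$ of size $N-j-L+i$.

These sizes are nonnegative by the bounds on $j$, and they sum to $N$. Let $P_a$ be uniform on the chosen points. The $j$th smallest is $u_{a,i}$. By Lemma 1 and (2), $T(P_1)>T(P_0)$ for even $i$ and $T(P_1)<T(P_0)$ for odd $i$.

Fix a possible data sequence for $r$ subjects. Its probability under type $i$ is $(2N)^{-r}$ times the probability that every listed outcome belongs to the set chosen for its arm. A random $s$-element subset of $N$ points contains $t$ given points with probability $\binom st/\binom Nt$, a polynomial of degree $t$ in $s$. The four subsets are independent, and their sizes are affine in $i$. So the probability of the data sequence is a polynomial in $i$ of degree at most $r<L$.

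By Lemma 3, drawing $i$ from $\nu^+$ or from $\nu^-$ gives the same $r$-view. All probabilities involved are rational, so each mixture is a finite population of equally likely groups. ∎

**Proof of Corollary 1.** Take $r\ge1/\gamma$ and the two populations of Theorem 1(2). In the notation of Lemma 4, $t_m=0$ for $m\le r$. Hence
$$2k\,\mathbb E\,t_{\mathrm{Bin}(n,1/k)}\le2k\lambda^{r+1}\le2k^{-\gamma}.$$
For large $k$, Lemma 4 with $v=1$ shows that each group receives the wrong treatment with probability at least $1/4$. Each error costs at least the minimum of $|T(P_1)-T(P_0)|$ over the finite family, which is positive. ∎

### A.3 Proofs in Section 5

**Proof of Lemma 2.** First, $T$ is monotone: if $P\le_{\rm st}Q$, then $D(Q,P)\le D(Q,Q)=0$, so $T(P)\le T(Q)$.

Apply Lemma 1 with $N\ge4/\Delta$, and put $\alpha=j/N$. In $\Lambda$, choose points $u_{a,i}$ as in (2), a point $\underline y$ below them and a point $\overline y$ above them. Leave at least $N+1$ elements of $\Lambda$ below $\underline y$ and between any two chosen points. Define
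$$P_a^\theta=\Big(\alpha-\frac{(L+1)\Delta}2-\theta\Big)\delta_{\underline y}+\Delta\sum_{i=0}^L\delta_{u_{a,i}}+\Big(1-\alpha-\frac{(L+1)\Delta}2+\theta\Big)\delta_{\overline y}.$$
We have $\min(\alpha,1-\alpha)>\epsilon-1/N\ge15\epsilon/16$ and $(L+1)\Delta/2\le\epsilon/4$. So both endpoint masses are at least $\epsilon/2$ when $\theta=0$.

At $\theta=\theta_i$, arm $a$ gives mass $\alpha-\Delta/2$ to $\{Y<u_{a,i}\}$ and mass $\alpha+\Delta/2$ to $\{Y\le u_{a,i}\}$. Any law $Q_a$ on $\mathcal Y$ within total variation $\Delta/4$ of $P_a^{\theta_i}$ therefore satisfies
$$Q_a(Y<u_{a,i})\le\frac{j-1}N,\qquad Q_a(Y\le u_{a,i})\ge\frac jN.$$

Let $i$ be even. Let $z$ consist of the $j$ elements of $\Lambda$ immediately above $u_{0,i}$ and $N-j$ elements above $\overline y$. Let $z'$ consist of $j-1$ elements below $\underline y$ and the $N-j+1$ elements immediately below $u_{1,i}$. Then $Q_0\le_{\rm st}\mathsf U(z)$, $\mathsf U(z')\le_{\rm st}Q_1$ and $z_j<z'_j$. Hence
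$$T(Q_0)\le T(\mathsf U(z))<T(\mathsf U(z'))\le T(Q_1),$$
which gives $S(P^{\theta_i})\ge\Delta/4$. For odd $i$, exchange the arms. ∎

**Proof of Theorem 2.** *Lower bound.* Take the family of Lemma 2 and draw $i$ from $\nu^+$ or $\nu^-$ of Lemma 3. Let $t_m$ be the total variation distance between the two resulting $m$-views.

Relative to $\theta=0$, one observation has likelihood ratio $1+\theta g(Y)$, where
$$g(y)=\frac{\mathbb 1\{y=\overline y\}}{P^0_0\{\overline y\}}-\frac{\mathbb 1\{y=\underline y\}}{P^0_0\{\underline y\}}.$$
Under $\theta=0$, $g$ has mean zero and variance $\tau\le4/\epsilon$. Let $\omega_s$ be the difference between the $s$th moments of $\theta_i$ under $\nu^+$ and $\nu^-$. Then $\omega_s=0$ for $s<L$, and $|\omega_s|\le2(L\Delta/2)^s$ for all $s$.

The likelihood ratios of the two $m$-views differ by $\sum_{I\subset\{1,\dots,m\}}\omega_{|I|}\prod_{l\in I}g(Y_l)$. The terms are orthogonal, so the Cauchy–Schwarz inequality gives
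$$t_m^2\le\frac14\sum_{s\ge L}\binom ms\tau^s\omega_s^2\le\sum_{s\ge L}\binom ms\Big(\frac{L^2\Delta^2}\epsilon\Big)^s.$$
For $m\sim\mathrm{Bin}(n,1/k)$ and $s\ge L$, we have $\mathbb E\binom ms\le\lambda^s/s!\le(e\lambda/L)^s$. Put $q=e\lambda L\Delta^2/\epsilon$. If $q\le1/2$, then $\mathbb E\,t_m\le(2q^L)^{1/2}$.

If also $q^L\le e^{-6\ell}$, then $(2k/v)\,\mathbb E\,t_m\le\sqrt2e^{-2\ell}<1/2$. By Lemma 4, each group then receives the wrong treatment with probability at least $1/4$, at cost at least $\Delta/4$. We have shown that
$$L\Delta\le\frac\epsilon4,\quad q\le\frac12,\quad q^L\le e^{-6\ell}\qquad\Longrightarrow\qquad\mathfrak R_D(n,k,v)\ge\frac\Delta{16}.\tag{3}$$

If $\lambda\ge\ell$, take $L=\lceil6\ell\rceil\le7\ell$ and $\Delta=\epsilon/(28\sqrt{\lambda\ell})$. Then $L\Delta\le\epsilon/4$ and $q\le1/e$.

If $\lambda<\ell$, put $w=e\ell/\lambda$, and take $L=\lceil12\ell/\log w\rceil$ and $\Delta=\epsilon/(4L)$. Then $q\le(\log w)/(192w)\le w^{-1/2}/2$.

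In both cases the conditions of (3) hold and $\Delta\gtrsim\epsilon\rho$.

*Upper bound.* Let $\widehat P_x$ be the pair of empirical laws in group $x$, defined arbitrarily in an empty arm. Treat the group if $S(\widehat P_x)>0$. Its loss is at most $|S(\widehat P_x)-S(P_x)|$. By Proposition 1(1) and the Dvoretzky–Kiefer–Wolfowitz inequality, the expected loss is at most $C\,\mathbb E\{1+\mathrm{Bin}(n,1/(2k))\}^{-1/2}\le C\lambda^{-1/2}$. ∎

### A.4 Proofs in Section 6

In Step 1 of the construction, $\mathbb P(n'>n)\le2/n$ by Chebyshev's inequality. At a cost of $2/n$ in regret, we may therefore assume that the groups have independent $\mathrm{Poisson}(\lambda/2)$ sizes. This cost is absorbed in Theorem 4, and also in Theorem 3 because $\rho\ge1/n$.

**Proof of Theorem 3.** *Step 1: the margin in terms of ranks.* Fix a group, and write $F_a=F_{P_a}$. Order subjects lexicographically by $(Y,1-A,\xi)$, where $\xi$ is an independent uniform tie-breaker. Let $U$ be the conditional probability, given a subject, that an independent subject precedes it. Then $U$ is uniform on $(0,1)$. We claim that
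$$S+\tfrac12=2\,\mathbb P(A=0,\ U\le\tfrac12).\tag{4}$$

Call the right side $\omega$. The event $E=\{U\le1/2\}$ has probability $\omega$ in the control arm and $1-\omega$ in the treated arm. Up to null sets, each event $\{Y\le t\}$ is either contained in $E$, in which case $F_0(t)\le\omega$, or contains $E$, in which case $1-F_1(t)\le\omega$. Proposition 1(4) gives $S+1/2\le\omega$.

For the reverse inequality, let $t^*$ be the median of $(F_0+F_1)/2$. Then $\{Y<t^*\}\subset E\subset\{Y\le t^*\}$ up to null sets. Because treated subjects come first within ties, one of two cases holds:

- $E$ contains no controls with $Y=t^*$. Then $F_0(t^*-)=\omega\le1-F_1(t^*-)$.
- $E$ contains all treated subjects with $Y=t^*$. Then $1-F_1(t^*)=\omega\le F_0(t^*)$.

In either case $S+1/2\ge\omega$, which proves (4).

*Step 2: bias.* Let $B_r(u)=\mathbb P\{\mathrm{Bin}(r,u)>r/2\}$. Given $A_i$ and $U_i=u$, the rank $K_i$ is $\mathrm{Bin}(m-1,u)$. Placing that many ones at random produces independent Bernoulli$(u)$ bits, so $\phi_s(K_i)$ has conditional mean $B_r(u)^s$. Hence $\phi(K_i)$ has conditional mean
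$$f(u)=\int_{2B_r(u)-1}^1J=\mathbb P\{\tfrac12+\psi(\zeta)>u\},$$
where $\zeta$ has density $J$ and $\psi(z)=B_r^{-1}((1+z)/2)-1/2$. Since $0\le f\le1$, we have $|\mathbb E\widehat S|\le1/2$. By (4),
$$|\mathbb E\widehat S-S|\le2\int_0^1|f(u)-\mathbb 1\{u\le\tfrac12\}|\,du=2\,\mathbb E|\psi(\zeta)|.$$

The function $B_r$ is the distribution function of a symmetric beta law with variance $1/\{4(r+2)\}$, and it is concave on $[1/2,1]$. So $\psi$ is odd and is convex on $[0,1)$. Chebyshev's inequality gives $\psi(z)\le\{4r(1-z)\}^{-1/2}$ there. Using convexity on $[0,1/2]$, we obtain
$$|\psi(z)|\le\frac{2|z|}{\sqrt{r(1-|z|)}}.$$

For odd $b$, $|\mathsf T_b(z)|=|\sin(b\arcsin z)|$. This is at most $\min(1,b|z|)$, and is at least $2b|z|/\pi$ when $|z|\le1/b$. The normalizing factor of $J$ is therefore at most $Cb^{-3}$, and $J(z)\le C\min(b,b^{-3}z^{-4})$. Integrating gives
$$|\mathbb E\widehat S-S|\le\frac C{b\sqrt r}.$$

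*Step 3: variance.* The absolute coefficients of $\mathsf T_b$ sum to at most $3^b$, by its three-term recurrence. Dividing by $z$, taking the fourth power, normalizing, integrating and substituting $2w-1$ gives $\sum_s|a_s|\le e^{Cb}$. Each $\phi_s$ is nondecreasing with values in $[0,1]$. Hence both $\max_i|\phi(i)|$ and $\sum_i|\phi(i+1)-\phi(i)|$ are at most $e^{Cb}$.

Replacing one subject changes that subject's own term and shifts a run of other ranks by one. So it changes $\widehat S$ by at most $6e^{Cb}/m$. The Efron–Stein inequality gives $\operatorname{Var}\widehat S\le e^{C_1b}/m$ for an absolute constant $C_1$. It follows that $\mathbb EZ_x=\mathbb E\widehat S_x$ and $\operatorname{Var}Z_x\le(e^{C_1b}/m+1-\pi)/\pi$, where $\pi$ is the probability defined in Step 1 of the construction.

Since $\sqrt{v/k}=e^{(1-\ell)/2}$, Lemma 5 bounds the excess regret by
$$\frac C{b\sqrt r}+Ce^{-\ell/2}\Big(\frac{e^{C_1b}/m+1-\pi}\pi\Big)^{1/2}.\tag{5}$$

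*Step 4: tuning.* Put $\gamma=1/\{2(C_1+12)\}$.

Suppose $\lambda\ge48\ell$. Let $b$ be the smallest odd integer at least $\gamma\ell$, so that $b\le\gamma\ell+2\le3\ell$. Let $r$ be the largest odd integer at most $\lambda/(16b)$. Then $\lambda/12\le m\le\lambda/4$, and Chebyshev's inequality gives $1-\pi\le8/\lambda\le1/6$. So (5) is at most $C(\lambda\ell)^{-1/2}+Ce^{-\ell/4}\lambda^{-1/2}\lesssim\rho$.

Suppose $\lambda<48\ell$. Put $w=48e\ell/\lambda>e$, so that $\rho\asymp\min\{1,(\log w)/\ell\}$. If $\gamma\ell<\log w$, then $\rho\asymp1$ and any choice of $b,r$ works. Otherwise take $r=1$, and let $b$ be the largest odd integer at most $\gamma\ell/\log w$. If $\lambda\ge4m$, then $\pi\ge1/2$ by Chebyshev's inequality. If $\lambda<4m$, we use $2m/\lambda\le w$ to get
$$\pi\ge e^{-\lambda/2}\frac{(\lambda/2)^m}{m!}\ge e^{-2m}\Big(\frac\lambda{2m}\Big)^m\ge w^{-3m}\ge e^{-12\gamma\ell}.$$
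In both cases, (5) is at most $C(\log w)/\ell+Ce^{-\ell/4}\lesssim\rho$. ∎

Corollary 2 follows from Theorems 2 and 3, since $D_{\rm MED}$ is monotone, value-based and $\epsilon$-robust for every $\epsilon<1/2$.

**Proof of Theorem 4.** For the mean, rescale $\mathcal Y$ to $[0,1]$ and let $Z_x=(4/\lambda)\sum_{i:X_i=x}(2A_i-1)Y_i$. This is unbiased for the mean difference in group $x$, with variance at most $8/\lambda$.

For the Mann–Whitney criterion, split a group of size $N_x$ into $G_x=\lfloor N_x/2\rfloor$ disjoint pairs. Let $Z_x$ be the sum of $2(A-A')\operatorname{sign}(Y-Y')$ over these pairs, divided by $\mathbb EG_x$. Then $\mathbb EZ_x=W(P_x)$. For a Poisson$(\lambda/2)$ size, $\mathbb EG_x\asymp\min(\lambda,\lambda^2)$ and $\operatorname{Var}G_x\lesssim\min(\lambda,\lambda^2)$. Hence $\operatorname{Var}Z_x\lesssim\lambda^{-1}+\lambda^{-2}$.

Both upper bounds now follow from Lemma 5 and Proposition 1, because $d_D\in\Pi$.

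For the lower bound, use the population (1) and its mirror image. Their $1$-views agree, so
$$\frac{2k}v\,\mathbb E\,t_{\mathrm{Bin}(n,1/k)}\le\frac{2k}v\cdot\frac{\lambda^2}2=\frac{n^2}{vk}\le\frac12.$$
Lemma 4 and $M\ge\epsilon/2$ give regret at least $\epsilon/8$. ∎

### A.5 Proofs in Section 7

**Proof of Theorem 5.** Partition $[0,1]^p$ into $k=h^{-p}$ cubes of side $h=1/\lceil n^{1/(2\beta+p)}\rceil$.

*Lower bound.* Let $X$ be uniform on the union of the concentric cubes of side $h/2$. Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[-1/4,1/4]^p$ and supported in $(-1/2,1/2)^p$. Take $v=1$, $L=\lceil6\ell\rceil$ and $\Delta=c_0\epsilon h^\beta/L$, and use the family of Lemma 2. On a cube with center $x_0$ and type $i$, set
$$P_x=P^{\theta(x)},\qquad\theta(x)=\theta_i\,\varphi\big((x-x_0)/h\big).$$
Each function $P_{a,x}(B)$ is a constant plus $0$ or $\pm\theta(x)$, and $|\theta_i|\le c_0h^\beta$. So Assumption 2 holds if $c_0$ is small enough.

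On the support of $X$, the pair $P_x$ is constant within each cube. The position within a cube is thus independent noise, and the experiment is the $k$-group experiment used to prove (3). Since $\lambda=nh^p\le h^{-2\beta}$, we have $q\le ec_0^2\le1/e$ for small $c_0$. The regret is therefore at least $\Delta/16\gtrsim\epsilon h^\beta/\log n$.

*Projections.* Given $m$ design points, let $H$ be the orthogonal projection of $\mathbb R^m$ onto the vectors of values of functions that are polynomials of degree less than $\beta$ on each cube. It is block diagonal, with blocks of bounded rank. Put $\kappa_i=\sum_j|H_{ij}|$. By the Cauchy–Schwarz inequality, $\kappa_i^2$ is at most $H_{ii}$ times the number of points in the cube of $X_i$. Define the signed measures $\eta_{a,i}=P_{a,X_i}-\sum_jH_{ij}P_{a,X_j}$. These facts and Taylor's theorem give
$$\sum_iH_{ii}\le Ch^{-p},\qquad\sum_i\kappa_i^2\le Cm,\qquad\sup_B|\eta_{a,i}(B)|\le Ch^\beta(1+\kappa_i).\tag{6}$$

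*Upper bound for monotone $D$.* Following Forster and Warmuth (2002), include the new subject's covariate $X_{n+1}$ in the design, and set
$$\widehat F_a(t)=2\sum_{j\le n}H_{n+1,j}\,\mathbb 1\{A_j=a,\ Y_j\le t\}.$$
Adding the unobserved term $j=n+1$ changes this by at most $2H_{n+1,n+1}$. Given the design, the completed sum has bias bounded by (6). Its centered part has expected supremum over $t$ at most $C(\sum_jH_{n+1,j}^2)^{1/2}=CH_{n+1,n+1}^{1/2}$. This follows by symmetrizing, sorting the $Y_j$, and applying Doob's maximal inequality. By exchangeability and (6),
$$\mathbb E\|\widehat F_a-F_{P_{a,X_{n+1}}}\|_\infty\le C\big(h^\beta+\sqrt{h^{-p}/n}\big)\le Cn^{-\beta/(2\beta+p)}.$$

Let $\widehat S=\inf_Q\{S(Q)+2\max_a\|\widehat F_a-F_{Q_a}\|_\infty\}$, with the infimum over pairs on $\mathcal Y$, and treat if $\widehat S>0$. The loss is at most $|\widehat S-S(P_{X_{n+1}})|$. By Proposition 1(1), this is at most $2\max_a\|\widehat F_a-F_{P_{a,X_{n+1}}}\|_\infty$.

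*Upper bound for $D_{\rm MW}$.* We use the projection argument familiar from partially linear models (Cattaneo et al., 2018). With the design $X_1,\dots,X_n$, let
$$\widehat W=\frac4n\sum_{i\ne j}H_{ij}(1-A_i)A_j\operatorname{sign}(Y_j-Y_i).$$
Given the design, its mean is $n^{-1}\sum_{i\ne j}H_{ij}W_{ij}$, where $W_{ij}=W(P_{0,X_i},P_{1,X_j})$. Since $W$ is bilinear and $I-H$ is an orthogonal projection,
$$\sum_iW_{ii}-\sum_{i\ne j}H_{ij}W_{ij}=\sum_iW(\eta_{0,i},\eta_{1,i})+\sum_iH_{ii}W_{ii}.$$
For signed measures, $|W(\eta,\eta')|\le4\sup_B|\eta(B)|\sup_B|\eta'(B)|$. By (6), the right side is therefore at most $C(nh^{2\beta}+h^{-p})$ in absolute value.

Replacing $(A_i,Y_i)$ changes $\widehat W$ by at most $C\kappa_i/n$. Its conditional variance is thus at most $C/n$, by the Efron–Stein inequality and (6). Hence
$$\mathbb E|\widehat W-\mathbb EW(P_X)|\le C\big(n^{-1/2}+n^{-2\beta/(2\beta+p)}\big).$$
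Treat everyone if $\widehat W>0$, and no one otherwise. Because $d_D(X)$ is constant, a wrong choice has regret at most $4\,\mathbb E|W(P_X)|=4|\mathbb EW(P_X)|\le4|\widehat W-\mathbb EW(P_X)|$. ∎

## B Auxiliary Lemmas

These are standard tools, stated in the form used above.

**Lemma 3.** For $L\ge1$, let $\nu^+$ and $\nu^-$ be the $\mathrm{Bin}(L,1/2)$ law conditioned to be even and odd, respectively. They give the same expectation to every polynomial of degree less than $L$.

*Proof.* For such a polynomial $f$, the difference of expectations is $2^{1-L}\sum_i(-1)^i\binom Lif(i)$. This is a multiple of the $L$th finite difference of $f$, which is zero. ∎

**Lemma 4.** Take two finitely supported distributions on pairs of laws, the first supported on $\{D=1\}$ and the second on $\{D=0\}$. Let $t_m$ be the total variation distance between their $m$-views. Suppose $(2k/v)\,\mathbb E\,t_{\mathrm{Bin}(n,1/k)}\le1/2$. Then there are a class $\Pi$ of VC dimension $v$ and a prior on $k$-group populations, built from the two supports and satisfying $d_D\in\Pi$, under which every learner has $\mathbb P\{\widehat d(x)\ne d_D(x)\}\ge1/4$ for every group $x$.

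*Proof.* Split the groups into $v$ nonempty blocks of size at most $2k/v$. Let $\Pi$ consist of the policies that are constant on blocks. Give each block an independent fair bit, and draw its groups independently from the distribution that the bit selects.

Condition on $X_1,\dots,X_n$, and let $N_x$ be the group sizes. Data outside a block are independent of that block's bit and data. The two laws of the block's data are products over its groups, so their total variation distance is at most $\sum_{x\in\text{block}}t_{N_x}$. This has expectation at most $1/2$. Any guess of the bit is therefore wrong with probability at least $(1-1/2)/2$. ∎

**Lemma 5.** Let $Z_1,\dots,Z_k$ be independent, with $|\mathbb EZ_x-s_x|\le\delta$ and $\operatorname{Var}Z_x\le\sigma^2$. Let $\widehat d$ maximize $\sum_xd(x)Z_x$ over a class $\Pi$ of VC dimension at most $v$. Then for every $d\in\Pi$,
$$\mathbb E\,\frac1k\sum_x\{d(x)-\widehat d(x)\}s_x\le\delta+C\sigma\sqrt{v/k}.$$

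*Proof.* Put $\xi_x=Z_x-\mathbb EZ_x$. The left side is at most $\delta+(2/k)\,\mathbb E\sup_{d'\in\Pi}|\sum_xd'(x)\xi_x|$. Symmetrize with independent random signs and condition on $\xi$.

For $0<u<1$, the $u$-covering number of $\Pi$ in $L_2$ of any probability measure is at most $(C/u)^{Cv}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Apply this to the measure with weights proportional to $\xi_x^2$. Dudley's entropy bound (their Corollary 2.2.8) then bounds the conditional expected supremum by $C(v\sum_x\xi_x^2)^{1/2}$. By Jensen's inequality, its expectation is at most $C\sigma\sqrt{vk}$. ∎
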